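# A linear bilevel problem whose smoothings all have exponentially many spurious local minimizers on average

Claude

*Autonomous unpublished manuscript*

## Abstract

Many methods for bilevel optimization approximate the follower's response and then search for local minimizers. We show that the smoothness of the approximation alone can force exponentially many of them. An explicit linear follower with $m$ variables, $2m+3$ constraints and three leader variables is constructed. Its response is unique, and almost every linear leader objective has exactly one local solution. For large $m$, every $C^{1,1}$ approximation of the response with error at most $1/10$ per coordinate yields at least $0.9\,e^{m/9}$ strict local minimizers, in expectation over a standard Gaussian linear objective. For Euclidean error at most $1/(20\sqrt m)$ the bound becomes $2^m/\mathrm{poly}(m)$, which is optimal up to the polynomial factor. On the same instance, and for most objectives linear in the follower's variables, local solutions of the primal nonsmooth reformulation of Helou, Santos and Simões converge to at least $2^{m-5}-1$ distinct points that are not local solutions.

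**Keywords** Bilevel optimization · Smoothing methods · Spurious local minimizers · Tight submanifolds

**Mathematics Subject Classification** 90C26 · 90C31 · 53C42 · 52B12

## 1 Introduction

In a bilevel problem, a *leader* chooses $x\in\mathbb R^n$, a *follower* answers with a solution $y(x)\in\mathbb R^m$ of an optimization problem, and the leader pays $F(x,y(x))$. The map $y(\cdot)$ is implicit and usually nondifferentiable, so most algorithms work with a one-level substitute. Since the substitute is nonconvex, its usefulness depends on what its *local* minimizers say about the original problem.

Dempe and Dutta [10] showed that the Karush–Kuhn–Tucker (KKT) reformulation has local minimizers that are artifacts of the multipliers. A natural remedy is to stay in the primal space and approximate the response by penalties, barriers or smoothed optimality conditions [7,12,16]. Helou, Santos and Simões [15] proposed such a primal reformulation, and an algorithm called NoBOA, with the explicit aim of preserving locality. Assuming a unique response and the Mangasarian–Fromovitz constraint qualification (MFCQ), they proved that limits of local minimizers of their subproblems are local solutions, provided that minimality holds on balls of one fixed radius [15, Theorem 3]. Local solvers do not certify such a radius. This raises the question of whether their approximation of the follower, or a better one, preserves local solutions by itself.

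Our first contribution is a negative answer for all smooth approximations at once. We construct a linear follower, with $n=3$, for which almost every linear $F$ has exactly one local solution (Theorem 1). Replace its response by any map with Lipschitz derivative, and let $F$ have standard Gaussian coefficients. For $m\ge 9000$, Theorem 2 shows that the expected number of strict local minimizers is at least

$$
0.9\,e^{m/9}\quad\text{for uniform error at most }\frac{\sqrt m}{10},
\qquad
\frac{2^m}{34(4m)^8}\quad\text{for uniform error at most }\frac1{20\sqrt m}.
$$

At least half of the minimizers counted have objective value $O(\sqrt m)$, while the optimal value is at most $-m/2$. The second bound is optimal up to a polynomial factor (Proposition 3). For sufficiently accurate approximations, an exponential bound persists when the approximation is designed for a nominal objective that is then perturbed by Gaussian noise of any fixed relative size (Theorem 3).

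The second contribution is the counting principle behind these bounds, which holds for arbitrary followers. The third concerns NoBOA, whose feasible sets are only piecewise smooth. For it we exhibit exponentially many spurious limits for each objective in an explicit large set (Theorem 4). Hence the fixed radius in [15, Theorem 3] cannot be removed.

Earlier work on this question treats particular schemes. Fukushima and Pang [14] obtained B-stationary limits for a smoothing method under a linear independence qualification and second-order and nondegeneracy conditions. Lower-level regularity at every $x$ cannot always be restored by perturbing the data [17]. Examples in which specific penalty or augmented Lagrangian methods reach undesirable limits are given in [2,5]. Local minimizers created by exact parametrizations are characterized in [20], and those created by sampling a nonsmooth loss are studied in [21]. We know of no earlier exponential lower bound that covers every smoothing of a follower.

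The main ideas come from geometry. Kuiper proved that a closed smooth $n$-manifold on which almost every linear function has one local minimizer spans at most $n(n+3)/2$ dimensions [19]. Banchoff showed that polyhedral surfaces obey no such bound [3]; see the survey [4]. Kuiper's argument moves the linear function without changing its second-order expansion at a minimizer. We make it quantitative through the Chern–Lashof, or Kac–Rice, formula [1,9]. Our follower is a sparse variant of the neighborly cubical polytopes of Joswig and Ziegler [18], and the idea of projecting a deformed cube without losing its edges is theirs.

**ROADMAP** Section 2 defines the approximations under study. Section 3 proves the counting principle. Section 4 contains the instance and the main theorems, and Sect. 5 concludes.

**NOTATION** The norm $\|\cdot\|$ is Euclidean, $\mathcal B(u,r)$ is a closed ball, and $\omega_j$ is the volume of the unit ball of $\mathbb R^j$. We write $\pi_W$ for the orthogonal projection onto $W$, $v_+$ for the componentwise positive part, and $\mathbf 1$ for the vector of ones. A map is $C^{1,1}$ if its derivative is locally Lipschitz on a neighborhood of its domain. Inside $\mathbb P$ and $\mathbb E$, the vector $\zeta\in\mathbb R^N$ is standard Gaussian, with density $\phi$.

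## 2 Preliminaries

We consider problems of the form

$$
\min_{z=(x,y)}\ \zeta^Tz\quad\text{s.t.}\quad x\in X,\quad y\in\arg\min_{y'\in\Omega(x)}f(x,y'),
\tag{P-bilevel}
$$

with compact feasible set $\mathcal F\subset\mathbb R^N$, $N=n+m$, and optimal value $F^*(\zeta)$. A primal approximation replaces $\mathcal F$ by a compact set $M\subset\mathbb R^N$. Its *error* is the Hausdorff distance between $M$ and $\mathcal F$. The following notion counts the derivatives needed to recognize a local minimizer on $M$.

**Definition 1** A *chart of type $(a,b)$* for $M$ is a $C^{1,1}$ map $Y:U\times V\to\mathbb R^N$ with injective derivative, where $U\subset\mathbb R^a$ is open and $V\subset\mathbb R^b$ is an open ball centered at the origin. It must map $U\times(V\cap\Gamma)$ homeomorphically onto a relatively open subset of $M$, where $\Gamma$ is a union of faces of $\mathbb R^b_+$ containing the origin and all coordinate rays. The compact set $M$ has *order at most $d$* if it is covered by the sets $Y(U\times\{0\})$ of countably many charts with
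$$a(a+3)/2+b\le d .$$

The graph of a $C^{1,1}$ map over a box in $\mathbb R^n$ has charts of type $(a,n-a)$, so its order is at most $n(n+3)/2$. For $n=3$ this is $9$. The same bound holds for any compact set with $n$ degrees of freedom defined by smooth constraints under the linear independence qualification, or under its usual analogue for complementarity constraints, since then $b\le2(n-a)$.

We enumerate the charts and assign each point of $M$ to the first one whose set $Y(U\times\{0\})$ contains it. Write $Y=Y(t,w)$ and $Z(t)=Y(t,0)$. A point $Z(t)$ is a *nondegenerate minimizer* for $\zeta$ if, in its assigned chart, $Z'$ is differentiable at $t$ and

$$
Z'(t)^T\zeta=0,\qquad H_t(\zeta):=[\zeta^T\partial_i\partial_jZ(t)]_{i,j}\succ0,\qquad \zeta^T\partial_{w_l}Y(t,0)>0\quad(1\le l\le b).
\tag{1}
$$

Let $\mathcal N(\zeta)$ be the set of these points. Each is a strict local minimizer of $\zeta^Tz$ on $M$. Indeed, the first two conditions give strict minimality along $w=0$, and the last makes the objective locally increasing in every $w_l$.

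We use four standard facts.

- **Area formula** [13, 3.2.5]. If $\Phi$ is a locally Lipschitz map from an open subset of $\mathbb R^N$ to $\mathbb R^N$ and $g\ge0$ is measurable, then $\int\sum_{u\in\Phi^{-1}(\zeta)}g(u)\,d\zeta=\int g\,|\det\Phi'|$.
- **Gaussian concentration** [8, Theorem 5.6]. If $\Psi$ is $K$-Lipschitz and $t\ge0$, then $\mathbb P(\Psi\ge\mathbb E\Psi+t)\le e^{-t^2/(2K^2)}$.
- **Divided differences** [6]. A third divided difference at four integers is a convex combination of those at quadruples of consecutive integers in their range.
- **Uniform finiteness** [11, Chapter 3]. In an o-minimal expansion of the real field, countable definable sets are finite, and the finite members of a definable family have bounded cardinality. Semialgebraic sets are definable.

## 3 A counting principle and its consequences

Throughout this section, $M\subset\mathbb R^N$ is nonempty and has order at most $d$, with $1\le d\le N$ and $N\ge2$. For a $d$-dimensional subspace $W$ and a unit vector $\theta\in W$, define

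$$
I_{W,\theta}(g):=\int_0^\infty\!\!\int_{W^\perp}g(r\theta+v)\,r^{d-1}\,dv\,dr,
\qquad
\zeta^{W,\theta}:=\|\pi_W\zeta\|\,\theta+\pi_{W^\perp}\zeta .
$$

Polar coordinates in $W$ give

$$
d\,\omega_d\,I_{W,\theta}(\phi g)=\mathbb E\,g(\zeta^{W,\theta}).
\tag{2}
$$

Informally, the next lemma says that knowing a point to be a local minimizer reveals only the direction of a $d$-dimensional projection of the objective.

**Lemma 1** *The following statements hold.*

(i) *For almost every $\zeta$, all local minimizers of $\zeta^Tz$ on $M$ belong to $\mathcal N(\zeta)$.*

(ii) *Let $g_1,g_2\ge0$ be Borel functions on $M\times\mathbb R^N$ with $I_{W,\theta}(g_1(z,\cdot))\le I_{W,\theta}(g_2(z,\cdot))$ for all $z,W,\theta$. Then*
$$
\int\sum_{z\in\mathcal N(\zeta)}g_1(z,\zeta)\,d\zeta\le\int\sum_{z\in\mathcal N(\zeta)}g_2(z,\zeta)\,d\zeta .
$$

(iii) *Let $G\subset M\times\mathbb R^N$ be Borel, with $p_1\le\mathbb P((z,\zeta^{W,\theta})\in G)\le p_2$ for all $z,W,\theta$, where $p_2>0$. Then*
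$$
p_1\,\mathbb E\#\mathcal N(\zeta)\le\mathbb E\#\{z\in\mathcal N(\zeta):(z,\zeta)\in G\}\le p_2\,\mathbb E\#\mathcal N(\zeta).
$$

**Proof** It suffices to treat one chart. Let $U_0\subset U$ parametrize the points assigned to it, and let $E_t=\ker Z'(t)^T$. After splitting $U_0$ into countably many pieces, we may choose a matrix $Q(t)$, depending smoothly on $Z'(t)$, whose columns form an orthonormal basis of $E_t$. The map $\Phi(t,s)=Q(t)s$ is locally Lipschitz.

By Rademacher's theorem, $Z'$ is differentiable at almost every $t$. At such a point, differentiating $Z'(t)^T\Phi(t,s)=0$ gives $Z'(t)^T\partial_t\Phi=-H_t(\Phi)$. Since $\partial_s\Phi=Q(t)$, it follows that

$$
|\det\Phi'|=|\det H_t(\Phi)|/J(t),\qquad J(t):=\det\big(Z'(t)^TZ'(t)\big)^{1/2}.
$$

Empty determinants are taken to be $1$.

Suppose that $Z(t)$ is a local minimizer for $\zeta$. Then $\zeta=\Phi(t,s)$ for some $s$, the last inequalities in (1) hold weakly, and $H_t(\zeta)\succeq0$ if it exists. The pairs $(t,s)$ for which $Z'$ is not differentiable at $t$ form a null set. So do those with $\Phi^T\partial_{w_l}Y(t,0)=0$, because $\partial_{w_l}Y(t,0)$ is not in the range of $Z'(t)$. By the area formula, these sets and the set where $\det H_t(\Phi)=0$ have null images. This proves (i).

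The area formula also gives

$$
\int\sum_{z\in\mathcal N(\zeta)\cap Z(U_0)}g(z,\zeta)\,d\zeta=\int_{U_0}\int_{E_t}g(Z(t),\zeta)\,k_t(\zeta)\,d\zeta\,dt,
$$

where $k_t(\zeta)=\det H_t(\zeta)/J(t)$ if (1) holds and $k_t(\zeta)=0$ otherwise.

Fix a differentiability point $t$. Choose a $d$-dimensional subspace $W$ containing the $a(a+3)/2+b$ vectors $\partial_iZ(t)$, $\partial_i\partial_jZ(t)$ and $\partial_{w_l}Y(t,0)$. Then $E_t=W'\oplus W^\perp$, where $W'=W\cap E_t$ has dimension $d-a\ge1$. On $E_t$, the weight $k_t$ depends only on $\pi_{W'}\zeta$ and is positively homogeneous of degree $a$. In polar coordinates on $W'$, the power of the radius is therefore $a+(d-a-1)=d-1$, and the inner integral equals

$$
\int_{\theta\in W',\ \|\theta\|=1}k_t(\theta)\,I_{W,\theta}\big(g(Z(t),\cdot)\big)\,d\theta .
$$

This proves (ii). For (iii), use (2) to compare $\phi1_G$ with $p_1\phi$ and $p_2\phi$. $\square$

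A global minimizer always exists, but by the lemma it can be a very atypical local minimizer. In that case there must be many local minimizers. We give two forms of this argument.

**Proposition 1** *If $M\subset\mathcal B(0,R)$, $R>0$ and $t\ge\sqrt{d+1}$, then*
$$
\mathbb E\#\mathcal N(\zeta)\ \ge\ \mathbb P\Big(\min_{z\in M}\zeta^Tz\le-tR\Big)\,\exp\Big(\tfrac12\big(t-\sqrt{d+1}\big)^2\Big).
$$

**Proof** For $z\in M$ we can write

$$
z^T\zeta^{W,\theta}=r\,\theta^Tz+\gamma\,\|\pi_{W^\perp}z\|,
\tag{3}
$$

where $r=\|\pi_W\zeta\|$ and $\gamma$ is an independent standard normal variable. The absolute value of (3) is at most $R(r^2+\gamma^2)^{1/2}$, and $(r^2+\gamma^2)^{1/2}$ is the norm of a standard Gaussian vector in $\mathbb R^{d+1}$. By concentration, Lemma 1(iii) applies to $G=\{\zeta^Tz\le-tR\}$ with $p_2=\exp(-\frac12(t-\sqrt{d+1})^2)$. By Lemma 1(i), global minimizers almost surely belong to $\mathcal N(\zeta)$, and the claim follows. $\square$

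**Proposition 2** *Let $A\subset M$ be Borel, $\|u\|=1$ and $0<\beta\le1$. Suppose that every objective in $\mathcal B(u,\beta)$ has a local minimizer on $M$ that lies in $A$. Then*
$$
\mathbb E\#(\mathcal N(\zeta)\cap A)\ \ge\ \tfrac1{34}\big(\beta/\sqrt N\big)^{d-1}.
$$

**Proof** The integral $I_{W,\theta}$ is taken over a half-space of dimension $N-d+1$, and $r\le2$ on $\mathcal B(u,\beta)$. Hence
$$I_{W,\theta}(1_{\mathcal B(u,\beta)})\le C:=2^{d-1}\omega_{N-d+1}\beta^{N-d+1}.$$
By (2), Lemma 1(ii) applies to $g_1=1_A(z)1_{\mathcal B(u,\beta)}(\zeta)$ and $g_2=C\,d\,\omega_d\,1_A(z)\phi(\zeta)$. Together with Lemma 1(i), it yields
$$\omega_N\beta^N\le C\,d\,\omega_d\,\mathbb E\#(\mathcal N(\zeta)\cap A).$$
Now use $d\,\omega_d\le7\omega_7<34$ and $\omega_j/\omega_{j-1}\ge\sqrt{2\pi/(j+1)}\ge2/\sqrt N$ for $j\le N$. $\square$

The Gaussian measure of the cone over $\mathcal B(u,\beta)$ may be exponentially small in $N$. For fixed $d$, the bound in Proposition 2 is only polynomially small in $N/\beta$.

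## 4 A linear follower and its approximations

### 4.1 The instance

Let $m\ge6$ and $\varepsilon=m^{-5}$. Define a strictly upper triangular $m\times m$ matrix by $L_{kj}=a_{kj}\,\varepsilon^{2(j-k)-1}$, where

$$
a_{14}=a_{24}=a_{34}=1,\qquad(a_{j-1,j},a_{j-2,j},a_{j-3,j},a_{j-4,j})=(1,-3,3,-1)\quad(5\le j\le m),
$$

and all other $a_{kj}$ vanish. Put

$$
P:=\{y\in\mathbb R^m:|y_k|\le1+(Ly)_k,\ 1\le k\le m\},\qquad\Pi y:=(y_1,y_2,y_3),\qquad X:=\Pi(P).
$$

From now on $N=m+3$, and the follower solves

$$
\min_y\ y_4\quad\text{s.t.}\quad y\in P,\quad\Pi y=x.
\tag{P-lower}
$$

The absolute row and column sums of $L$ are at most $2\varepsilon$, and so is its spectral norm. On $P$ we thus have $\|y\|_\infty\le(1-2\varepsilon)^{-1}$ and $\|Ly\|_\infty\le3\varepsilon$. The triangular map $y\mapsto(y_k/(1+(Ly)_k))_k$ identifies $P$, face by face, with $[-1,1]^m$.

For $\sigma\in\{\pm1\}^m$, let $T_\sigma=\operatorname{diag}(\sigma)-L$. Then $T_\sigma y\le\mathbf 1$ on $P$, and the vertices of $P$ are $v_\sigma=T_\sigma^{-1}\mathbf 1$. We write $z_\sigma=(\Pi v_\sigma,v_\sigma)$.

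To describe the multipliers, let $D=\operatorname{diag}(\varepsilon^2,\varepsilon^4,\dots,\varepsilon^{2m})$ and

$$
\nu_\sigma(\lambda):=\lambda_1+\lambda_2+\lambda_3-\varepsilon\sigma_4\lambda_4,\qquad
\Delta_j\lambda:=\lambda_{j-1}-3\lambda_{j-2}+3\lambda_{j-3}-\lambda_{j-4}.
$$

Direct computation gives

$$
(T_\sigma^TD\lambda)_j=
\begin{cases}
\varepsilon^{2j}\sigma_j\lambda_j,&j\le3,\\
-\varepsilon^7\nu_\sigma(\lambda),&j=4,\\
\varepsilon^{2j-1}(\varepsilon\sigma_j\lambda_j-\Delta_j\lambda),&j\ge5.
\end{cases}
\tag{4}
$$

Solving successively for $\sigma_j\lambda_j$ shows that every $\ell\in\mathbb R^m$ equals $T_\sigma^TD\lambda$ for some $\sigma$ and some $\lambda\ge0$. The maximizers of $\ell^Ty$ on $P$ then form the face

$$
\{y\in P:(T_\sigma y)_k=1\text{ whenever }\lambda_k>0\}.
\tag{5}
$$

The vectors $\ell$ supported on the first four coordinates correspond to the space

$$
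V_\sigma:=\{\lambda\in\mathbb R^m:\Delta_j\lambda=\varepsilon\sigma_j\lambda_j\text{ for }5\le j\le m\}.
$$

It has dimension four, being parametrized by $\lambda_1,\dots,\lambda_4$.

**Lemma 2** *For every $\sigma$, the following statements hold.*

(i) *Any four entries of $\lambda\in V_\sigma$ can be prescribed arbitrarily, and they determine $\lambda$.*

(ii) *Let $q$ be the polynomial of degree at most two that agrees with $\lambda\in V_\sigma$ at three indices below $m$. If $|\lambda_m|\le K$ and $|q(k)|\le K$ for $1\le k<m$, then $|\lambda_k-q(k)|\le K/(3m^2)$ for $1\le k<m$.*

(iii) *If $\lambda\in V_\sigma$, $\lambda_4\ne0$ and $|\lambda_4|\ge8\max_{k\le3}|\lambda_k|$, then $\operatorname{sign}\lambda_j=\sigma_j\operatorname{sign}\lambda_{j-1}\neq0$ for all $j\ge5$.*

**Proof** Let $4\le e\le m$ and $S=\max_{k\le e}|\lambda_k|$, and let $q$ interpolate $\lambda$ at three indices below $e$. The third differences of $\lambda_1,\dots,\lambda_{e-1}$ are bounded by $\varepsilon S$, so their third divided differences are bounded by $\varepsilon S/6$. Newton's error formula gives

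$$
|\lambda_k-q(k)|\le m^3\varepsilon S/6=S/(6m^2)\qquad(k<e).
\tag{6}
$$

If $\lambda$ has four zeros, take $e$ to be the largest and interpolate at the other three. Then (6) forces $S=0$, so $\lambda=0$. Since $\dim V_\sigma=4$, this proves (i).

For (ii), take $e=m$. Then $S\le K+S/(6m^2)$, so $S\le2K$, and (6) gives the claim.

For (iii), suppose that $\lambda_{j-1}\ne0$ is at least eight times as large, in absolute value, as each of its three predecessors. Then $\Delta_j\lambda$ has the sign of $\lambda_{j-1}$, and $|\Delta_j\lambda|\ge|\lambda_{j-1}|/8$. Thus $\lambda_j=\sigma_j\Delta_j\lambda/\varepsilon$ has the stated sign and $|\lambda_j|\ge8|\lambda_{j-1}|$. Induction completes the proof. $\square$

We can now describe the exact problem. The result shows, in particular, that it satisfies the standing assumptions of [15].

**Theorem 1** *The set $X$ is a box. For every $x\in X$, problem (P-lower) has a unique solution $y(x)$, and $y(\cdot)$ is continuous and piecewise affine. For $x\in\operatorname{int}X$, MFCQ holds at every feasible point of (P-lower), and $\Pi v_\sigma\in\operatorname{int}X$ unless $\sigma_4=\dots=\sigma_m=1$. Every $z_\sigma$ belongs to $\mathcal F$.*

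*If $y\mapsto\zeta^T(\Pi y,y)$ is nonconstant on each edge of $P$, then (P-bilevel) has exactly one local solution. This condition holds for all $\zeta$ outside finitely many hyperplanes.*

**Proof** *The set $X$.* Let $P^+$ be the face of $P$ on which $y_k=1+(Ly)_k$ for all $k\ge4$. On it, $y_4,\dots,y_m$ are constant, and hence so is $Ly$. Therefore $\Pi(P^+)$ is a box.

For $0\ne\mu\in\mathbb R^3$, write $(\mu,0,\dots,0)=T_\sigma^TD\lambda$ with $\lambda\ge0$. By (4), $\lambda\in V_\sigma$ and $\varepsilon\sigma_4\lambda_4=\lambda_1+\lambda_2+\lambda_3>0$. Lemma 2(iii) gives $\lambda_j>0$ and $\sigma_j=1$ for all $j\ge4$. So all maximizers of $\mu^T\Pi y$ on $P$ lie in $P^+$. It follows that $X=\Pi(P^+)$ and that $P\setminus P^+$ projects into $\operatorname{int}X$. Since $\operatorname{int}X=\Pi(\operatorname{int}P)$ and $\Pi$ has full rank, Slater's condition, and hence MFCQ, holds for $x\in\operatorname{int}X$.

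*The response.* By linear programming duality, $y\in P$ solves (P-lower) at $x=\Pi y$ if and only if it maximizes over $P$ some $\ell=(\mu,-1,0,\dots,0)$. Thus the set $\mathcal R$ of all responses is a union of faces of $P$.

Two solutions $y,y'$ for the same $x$ maximize a common $\ell=T_\sigma^TD\lambda$, with $0\ne\lambda\in V_\sigma$ and $\lambda\ge0$. By (5), the vector $T_\sigma(y'-y)$ is supported on the zeros of $\lambda$. There are at most three of these, by Lemma 2(i). The first four entries of $y'-y$ vanish, so (4) shows that $T_\sigma(y'-y)$ is orthogonal to $DV_\sigma$. Lemma 2(i) now gives $y'=y$. Hence $\Pi$ maps the compact union of faces $\mathcal R$ bijectively onto $X$, and its inverse is continuous and piecewise affine.

*The edges.* Fix $\sigma$ and $k_0$. If $k_0<m$, take $\lambda\in V_\sigma$ with $\lambda_m=1$ that agrees with $q(k)=(k-k_0)^2$ at three indices below $m$, including $k_0$. If $k_0=m$, take $\lambda_m=0$ and $q\equiv1$.

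Lemma 2(ii), with $K=m^2$, gives $\lambda_{k_0}=0$ and $2/3\le\lambda_k\le2m^2$ for $k\ne k_0$. In particular $\nu_\sigma(\lambda)>0$, so $T_\sigma^TD\lambda$ is a positive multiple of some $(\mu,-1,0,\dots,0)$. The face (5) is the edge leaving $v_\sigma$ in direction $k_0$. Therefore $\mathcal R$ contains every edge of $P$.

*Local solutions.* A local solution minimizes the objective on a face of $P$ contained in $\mathcal R$. As the objective is nonconstant on every edge, the solution is a vertex. No incident edge is a descent edge, so this vertex is the unique minimizer on $P$. Conversely, that minimizer belongs to $\mathcal R$. $\square$

### 4.2 Smooth approximations

For $\zeta=(\eta,\xi)\in\mathbb R^3\times\mathbb R^m$, put $\bar\zeta=\xi+\Pi^T\eta$, so that $\zeta^Tz=\bar\zeta^Ty$ on $\mathcal F$. Since all vertices are feasible,

$$
-(1+3\varepsilon)\|\bar\zeta\|_1\le F^*(\zeta)\le-(1-3\varepsilon)\|\bar\zeta\|_1 .
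\tag{7}
$$

We now state the main result. The case $d=9$ covers the graph of every $C^{1,1}$ approximation of $y(\cdot)$, whatever the size of its derivatives.

**Theorem 2** *Let $M$ be an approximation of $\mathcal F$ with error $\delta$ and order at most $d$, where $1\le d\le m$.*

(a) *If $\delta\le1/(20\sqrt m)$, then $\mathbb E\#\mathcal N(\zeta)\ge\frac1{34}\,2^m(4m)^{1-d}$.*

(b) *If $\delta\le\sqrt m/10$ and $m\ge1000\,d$, then $\mathbb E\#\mathcal N(\zeta)\ge0.9\,e^{m/9}$.*

(c) *Under the assumptions of* (b),
$$
\mathbb E\#\big\{z\in\mathcal N(\zeta):|\zeta^Tz|\le3\sqrt{dm}\ \text{ and }\ F^*(\zeta)\le-m/2\big\}\ \ge\ \tfrac12\,\mathbb E\#\mathcal N(\zeta).
$$

**Proof** (a) Fix $\sigma$. Let $u$ be the unit vector in the direction $(0,-T_\sigma^T\mathbf 1)$, and let $\beta=1/(3\sqrt m)$. For $z=(\Pi y,y)\in\mathcal F$, the vector $T_\sigma(v_\sigma-y)$ is nonnegative. Hence

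$$
u^T(z-z_\sigma)=\frac{\|T_\sigma(v_\sigma-y)\|_1}{\|T_\sigma^T\mathbf 1\|}
\ge\frac{(1-2\varepsilon)\|z-z_\sigma\|}{(1+2\varepsilon)\sqrt{2m}}\ge2\beta\|z-z_\sigma\| .
$$

Let $\zeta\in\mathcal B(u,\beta)$, and let $z$ minimize $\zeta^Tz$ on $M$. Since $M$ has a point within $\delta$ of $z_\sigma$, we have $\zeta^T(z-z_\sigma)\le2\delta$. Choose $z'\in\mathcal F$ within $\delta$ of $z$. Then
$$\beta\|z'-z_\sigma\|\le\zeta^T(z'-z_\sigma)\le4\delta,$$
so $\|z-z_\sigma\|\le5\delta/\beta\le3/4$.

Proposition 2 thus applies to $A_\sigma=M\cap\mathcal B(z_\sigma,3/4)$, and $\beta/\sqrt N\ge1/(4m)$. Distinct vertices differ by at least $2-6\varepsilon$ in some coordinate, so the $2^m$ sets $A_\sigma$ are disjoint. Summing over $\sigma$ proves (a).

(b) Here $m\ge1000$. Therefore $\mathcal F\subset\mathcal B(0,1.01\sqrt m)$ and $M\subset\mathcal B(0,R)$ with $R=1.11\sqrt m$. The variable $\|\bar\zeta\|_1$ has mean at least $0.797m$ and variance $(1-2/\pi)(m+3)$. The variable $\|\zeta\|^2$ has mean $N$ and variance $2N$. Chebyshev's inequality and (7) give

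$$
\mathbb P(F^*(\zeta)\le-0.7m)\ge\mathbb P(\|\bar\zeta\|_1\ge0.71m)\ge0.95,\qquad
\mathbb P(\|\zeta\|\le1.1\sqrt m)\ge0.95 .
\tag{8}
$$

With probability at least $0.9$, we then have $\min_M\zeta^Tz\le F^*(\zeta)+\delta\|\zeta\|\le-0.59m$. Apply Proposition 1 with $t=0.53\sqrt m$, noting that $\sqrt{d+1}\le0.045\sqrt m$ and $0.485^2/2>1/9$.

(c) Fix $z,W,\theta$. By (3), $\mathbb E(z^T\zeta^{W,\theta})^2\le dR^2$, so $|z^T\zeta^{W,\theta}|>3\sqrt{dm}$ has probability less than $0.14$. Next, $\|\zeta^{W,\theta}-\zeta\|\le2\|\pi_W\zeta\|\le6\sqrt d$ with probability at least $8/9$. Since $F^*$ is $1.01\sqrt m$-Lipschitz, this event implies $F^*(\zeta^{W,\theta})\le F^*(\zeta)+0.2m$. In view of (8), both conditions in (c) hold for $\zeta^{W,\theta}$ with probability greater than $1/2$. Lemma 1(iii) finishes the proof. $\square$

Theorem 2 provides, for each approximation, objectives with many local minimizers. For a definable scheme, such as a semialgebraic one, the same objective works for all small values of the smoothing parameter.

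**Corollary 1** *Let $\{M_\tau\}_{0<\tau<1}$ be a family definable in an o-minimal expansion of the real field. Suppose that its members have order at most $d$, with $1\le d\le m$, and that their errors tend to zero as $\tau\downarrow0$. Then every $\zeta$ in some set of positive measure has both of the following properties. Problem (P-bilevel) has exactly one local solution, and, for all sufficiently small $\tau$, the function $\zeta^Tz$ has at least $\frac1{34}2^m(4m)^{1-d}$ strict local minimizers on $M_\tau$.*

**Proof** The sets of strict local minimizers are countable and form a definable family in $(\tau,\zeta)$. Their cardinality $n(\tau,\zeta)$ is therefore bounded and definable. For each $\zeta$, it is eventually constant as $\tau\downarrow0$, say equal to $n(\zeta)$. By dominated convergence, $\mathbb E\,n(\zeta)$ satisfies the bound of Theorem 2(a). Hence $n(\zeta)$ reaches that bound on a set of positive measure, and Theorem 1 applies to almost all of that set. $\square$

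One might try to escape Theorem 2 by adapting the approximation to the leader's objective. In the next result, $M$ may depend arbitrarily on the nominal objective $\zeta_0$.

**Theorem 3** *For every $\alpha\in(0,1]$ there is $c>0$ with the following property. If $\|\zeta_0\|\le\sqrt m$, and $M$ has error $\delta\le c\sqrt m$ and order at most $d$, with $1\le d\le cm$, then*
$$\mathbb E\#\mathcal N(\zeta_0+\alpha\zeta)\ge\tfrac12e^{cm}.$$

**Proof** We take $c\le10^{-3}$ sufficiently small in terms of $\alpha$, which also makes $m\ge1/c$ large. For a standard normal $\gamma$, the quantity $\mathbb E|t+s\gamma|-|t|$ is positive, nonincreasing in $|t|$, and nondecreasing in $s>0$. Let $\kappa$ be its value at $t=6$ and $s=\alpha$.

Let $\|a\|\le3\sqrt m$. Then $\|\bar a\|^2\le18m$, so $\|\bar a\|_1\le5m$ and at least half of the entries of $\bar a$ lie in $[-6,6]$. By (7),

$$
\mathbb EF^*(a+\alpha\zeta)-F^*(a)\le30\varepsilon m-(1-3\varepsilon)\kappa m/2\le-\kappa m/3 .
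$$

Fix $z\in M$ and a $d$-dimensional subspace $W$. Put $\chi=a+\alpha\pi_{W^\perp}\zeta$ and $\Psi=F^*(\chi)-\chi^Tz$. The function $\Psi$ is $3\sqrt m$-Lipschitz in $\zeta$. Since $a^Tz\ge F^*(a)-3\delta\sqrt m$ and $\mathbb E\|\pi_W\zeta\|\le\sqrt d$,

$$
\mathbb E\Psi\le-\kappa m/3+1.01\sqrt{dm}+3\delta\sqrt m .
$$

If $\|\chi\|\le3\sqrt m$ and $z$ is a global minimizer for $\chi$ on $M$, then $\Psi\ge-3\delta\sqrt m\ge\mathbb E\Psi+\kappa m/4$. By concentration, this event has probability at most $p=\exp(-\kappa^2m/288)$.

Let $\psi$ be the density of $\zeta_0+\alpha\zeta$. Define $g_1(z,\chi)=\psi(\chi)$ if $\|\chi-\zeta_0\|\le2\sqrt m$ and $z$ is a global minimizer for $\chi$ on $M$, and $g_1(z,\chi)=0$ otherwise. Let $g_2=p\psi$.

Consider a translate of $W^\perp$, and let $a$ be its point nearest to $\zeta_0$. On this translate, $\psi$ is proportional to the density of $a+\alpha\pi_{W^\perp}\zeta$, and $g_1$ vanishes unless $\|a\|\le3\sqrt m$. So the integral of $g_1(z,\cdot)$ over every translate is at most that of $g_2$. Lemma 1(i)–(ii) now gives
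$$\tfrac12\le\mathbb P(\|\alpha\zeta\|\le2\sqrt m)\le p\,\mathbb E\#\mathcal N(\zeta_0+\alpha\zeta).$$
Taking $c\le\kappa^2/288$ concludes the proof. $\square$

The base $2$ in Theorem 2(a) is the correct one.

**Proposition 3** *There is an absolute constant $C$ such that $y(\cdot)$ has arbitrarily accurate uniform $C^{1,1}$ approximations on whose graphs over $X$ every linear objective has at most $Cm^92^m$ strict local minimizers.*

**Proof** Extend $y(\cdot)$ to $\mathbb R^3$ by composing it with the projection onto $X$. Let $\tilde y(x)$ be the average of this Lipschitz function over $x+[-s,s]^3$. Then $\tilde y$ is $C^{1,1}$ and converges uniformly to $y$ as $s\downarrow0$.

The extension is affine on each of the following cells: the projections of the three-dimensional faces in $\mathcal R$, and the 26 products of intervals outside $X$. Each cell has at most six facets. Any family of cells with nonempty intersection shares a point $\Pi v_\sigma$, and each such point lies in $O(m^3)$ cells. By compactness, if $s$ is small, then for every $x\in X$ the cells meeting $x+[-2s,2s]^3$ share such a point. Near $x$, the map $\tilde y$ therefore equals one of $2^m$ maps $f_\sigma$, namely the sum of the contributions to the average from the cells containing $\Pi v_\sigma$.

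Each contribution is the integral of an affine map over a polytope with at most twelve constraints, whose right-hand sides are affine in $x$. On each relatively open face of an arrangement of $O(1)$ planes, this polytope has a fixed combinatorial type and its vertices are affine in $x$. The contribution is then a polynomial of degree at most four.

Consequently, $f_\sigma$ is such a polynomial on each of the $O(m^9)$ faces of an arrangement of $O(m^3)$ planes, among which we include those bounding $X$. By uniform finiteness, each face carries $O(1)$ strict local minimizers. $\square$

### 4.3 The primal nonsmooth reformulation

For (P-lower), the penalty function of [15] is

$$
\Theta_{\tau,\rho}=\big(1-h/\tau^2\big)_+^2\,(y_4-\rho)+h,\qquad
h(x,y)=\sum_{k,\pm}\big(\pm y_k-1-(Ly)_k\big)_+^2+\|\Pi y-x\|^2 .
$$

The subproblems of NoBOA minimize $F$ over
$$M_{\tau,\rho}:=\{(x,y):x\in X,\ \nabla_y\Theta_{\tau,\rho}(x,y)=0\}.$$
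We will see that the multipliers reappear in this set at scale $\tau^2$. Up to scaling, the multipliers at $z_\sigma$ form the polyhedron
$$\Lambda_\sigma:=\{\lambda\in V_\sigma:\lambda\ge0,\ \nu_\sigma(\lambda)=1\}.$$
We first solve a linear program over it.

**Lemma 3** *Suppose that $\sigma_4\cdots\sigma_m=-1$ and that $g\in\mathbb R^m$ satisfies $g_1\le-\|g\|_\infty/(2m)<0$. Then $g^TD\lambda$ has a unique minimizer $\lambda^*$ on $\Lambda_\sigma$, and $\lambda^*_k=0$ exactly for $k\in\{2,3,m\}$.*

**Proof** Take the element of $V_\sigma$ with $\lambda_m=0$ that agrees with $q(k)=(k-2)(k-3)$ at $k=1,2,3$. By Lemma 2(ii), it is positive outside $\{2,3,m\}$ and has $\nu_\sigma>0$. Rescale it to obtain $\lambda^*\in\Lambda_\sigma$.

For $\lambda\in\Lambda_\sigma$, put $b=\lambda-\lambda^*$, so that $\nu_\sigma(b)=0$ and $b_2,b_3,b_m\ge0$. Write $b=b'+b''$, with $b',b''\in V_\sigma\cap\ker\nu_\sigma$ and
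$$(b'_2,b'_3,b'_m)=(b_2,b_3,0),\qquad(b''_2,b''_3,b''_m)=(0,0,b_m).$$
To obtain $b'$, prescribe these three entries by Lemma 2(i) and subtract a multiple of $\lambda^*$.

Let $S=|b'_1|+b_2+b_3$. The quadratic interpolating $b'$ at $1,2,3$ is bounded by $2m^2S$ on $1,\dots,m-1$, and by $7S$ at $4$. Lemma 2(ii) gives $|b'_4|\le8S$. Thus $b'_1+b_2+b_3=\varepsilon\sigma_4b'_4\le S/3$, which implies $b'_1\le-(b_2+b_3)/2$.

Next, $b''_4=\sigma_4b''_1/\varepsilon$. If $b''_1>0$, then Lemma 2(iii) gives $\operatorname{sign}b''_m=\sigma_4\cdots\sigma_m=-1$, a contradiction. Hence $b''_1\le0$, and
$$0\le b_2+b_3\le-2b_1 .$$

It follows that $|b_4|\le|b_1|/\varepsilon$. The recurrence defining $V_\sigma$ then yields $|b_k|\le(8/\varepsilon)^{k-1}|b_1|$ for all $k$. In particular, $b\ne0$ implies $b_1<0$, and in that case

$$
g^TDb\ \ge\ \varepsilon^2|b_1|\,\|g\|_\infty\Big(\frac1{2m}-\sum_{k\ge2}(8\varepsilon)^{k-1}\Big)>0 .\qquad\square
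$$

**Theorem 4** *Let $\rho\ge3$ and $F(x,y)=\xi^Ty$. Suppose that $\xi$ is not orthogonal to any edge of $P$ and that $|\xi_k|\ge\|\xi\|_\infty/m$ for $k\in\{1,2,3,m\}$. Consider the $2^{m-5}$ sign vectors with*

$$
\sigma_k\xi_k<0\quad\text{for }k\in\{1,2,3,m\},\qquad\sigma_4\cdots\sigma_m=-1 .
$$

*For each of them and all sufficiently small $\tau$, there is a local minimizer $z^\tau$ of $F$ on $M_{\tau,\rho}$ with $\|z^\tau-z_\sigma\|=O(\tau^2)$. MFCQ holds throughout the follower's feasible set at each of these limits, and at most one of the limits is a local solution of (P-bilevel).*

**Proof** The last sentence follows from Theorem 1, since the parity condition places $\Pi v_\sigma$ in $\operatorname{int}X$. It remains to construct $z^\tau$.

*Rescaling.* For $\hat z=(\hat x,\hat y)$, define the continuous, positively homogeneous map
$$\Xi(\hat z):=T_\sigma^T(T_\sigma\hat y)_++\Pi^T(\Pi\hat y-\hat x).$$
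Near $z_\sigma$ we have $\nabla_yh(z)=2\,\Xi(z-z_\sigma)$. With $A=(1-h/\tau^2)_+$ and $e_4$ the fourth coordinate vector,
$$\nabla_y\Theta_{\tau,\rho}=A^2e_4+\big[1+2A(\rho-y_4)/\tau^2\big]\nabla_yh .$$
Put $s_\tau=\tau^2/\big(4(\rho-(v_\sigma)_4)\big)$ and $z=z_\sigma+s_\tau\hat z$. For $\hat z$ in a bounded set and $\tau$ small, the condition $z\in M_{\tau,\rho}$ is equivalent to

$$
\Xi(\hat z)=-\psi_\tau(\hat z)\,e_4,\qquad
\psi_\tau:=\frac{A^2}{s_\tau\big(2+4A(\rho-y_4)/\tau^2\big)} .
\tag{9}
$$

On bounded sets of $\hat z$ we have $h=O(\tau^4)$, so $\psi_\tau\to1$ uniformly there.

*The limit problem.* Let $\hat M=\{\hat z:\Xi(\hat z)=-e_4\}$. Write $T_\sigma\hat y=\varepsilon^{-7}D\lambda-w$, with $\lambda,w\ge0$ and $\lambda^Tw=0$. By (4), the last $m-3$ equations defining $\hat M$ say that $\lambda\in\Lambda_\sigma$, and the first three determine $\hat x$. Thus $\hat M$ is homeomorphic to
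$$\{(\lambda,w):\lambda\in\Lambda_\sigma,\ w\ge0,\ \lambda^Tw=0\}.$$
In these coordinates,
$$\xi^T\hat y=\varepsilon^{-7}g^TD\lambda-g^Tw,\qquad g:=T_\sigma^{-T}\xi .$$

From $\sigma_kg_k=\xi_k+(L^Tg)_k$ we obtain $|g_k-\sigma_k\xi_k|\le3\varepsilon\|\xi\|_\infty$ for all $k$. Therefore $g_k\le-\|g\|_\infty/(2m)<0$ for $k\in\{1,2,3,m\}$, and Lemma 3 applies. Near $(\lambda^*,0)$, complementarity allows only $w_2,w_3,w_m$ to be positive, and each of them increases the objective. So $(\lambda^*,0)$ defines a strict local minimizer $\hat z^*$ on $\hat M$. Choose a closed ball $B$ centered at $\hat z^*$ such that $\hat z^*$ is the unique minimizer on $\hat M\cap B$.

*Persistence.* By the intermediate value theorem, there are numbers $t_\tau\to1$ with $t_\tau=\psi_\tau(t_\tau\hat z^*)$. By homogeneity, $t_\tau\hat z^*$ solves (9). For small $\tau$, let $\hat z^\tau$ minimize $\xi^T\hat y$ over the nonempty compact set of solutions of (9) in $B$.

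Every limit point of $\hat z^\tau$ lies in $\hat M\cap B$ and has value at most that of $\hat z^*$. Hence $\hat z^\tau\to\hat z^*$, and $\hat z^\tau$ is eventually interior to $B$. The points $z^\tau=z_\sigma+s_\tau\hat z^\tau$ are the required local minimizers. $\square$

### 4.4 Discussion

A Gaussian $\xi$ satisfies the hypotheses of Theorem 4 with probability tending to one as $m\to\infty$. The vector $\xi=\mathbf 1$ satisfies them too. For it, the sign vector whose only negative entries are $1,2,3,m$ gives a limit with objective value at least $m-9$. All feasible values lie in $[-m-1,m+1]$, so this limit is nearly a global *maximizer*.

These limits are reached by runs of NoBOA in which Step 1 returns the local solutions $z^{\tau_k}$. If $\tau_1$ is small and $\rho_1$ is large, then $\rho_k$ stays constant, and the estimate $h=O(\tau_k^4)$ makes the update of $\tau_k$ converge to zero. There is no conflict with [15, Theorem 3], because the radii of minimality shrink.

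For comparison, Lemma 2(ii) with $q\equiv1$ and $\lambda_m=1$ gives strictly positive multipliers at every $z_\sigma$. Complementarity then fixes $(x,y)$ locally, so all $2^m$ vertices yield local minimizers of the KKT reformulation. Theorem 4 shows that eliminating the multipliers retains at least one in 32 of these points.

Finally, the restriction on the order in Theorem 2(b) is sharp up to a constant factor. The slack variables of $P$ provide charts for $\mathcal F$ itself with $a\le3$ and $b\le m-a$. Thus $\mathcal F$ has order at most $m+6$, and it has a single local minimizer almost surely.

## 5 Final remarks

We have exhibited a linear bilevel problem with one local solution for almost every linear objective, for which every reasonably accurate $C^{1,1}$ approximation of the follower has exponentially many local minimizers on average. To avoid this within the class of Definition 1, an approximation needs order proportional to $m$. It must therefore have dimension at least proportional to $\sqrt m$, or keep corners at which a number of independent directions proportional to $m$ meet. This supports the nonsmooth viewpoint of [15], although Theorem 4 shows that the particular reformulation proposed there does not suffice.

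The bounds in Theorems 2 and 3 concern expectations. We do not claim that they hold with high probability for an arbitrary smoothing, and they say nothing about basins of attraction. They also leave out full-dimensional relaxations and approximations that are only $C^1$. Whether a $C^1$ approximation of this follower can preserve the single local solution is left open.
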